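# Sharp Resolution Analysis of Log-Sum Minimization for Low-Pass Fourier Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Log-sum minimization can return a sparse signal exactly once its parameter $\epsilon$ is small compared with the smallest nonzero magnitude $x_{\min}$. This paper asks how small $\epsilon$ must be to resolve spikes below the Rayleigh length. For $K$-sparse signals of length $n$ observed through $m\ge 2K$ consecutive Fourier coefficients, with $K\ge2$ and $n/m$ large, we prove that the critical value of $x_{\min}/\epsilon$ has order $(n/m)^\theta$. Here $\theta=\lfloor m^2/4\rfloor/(m+1-2K)$ for $m\le 4K-3$, and $\theta=2K-1$ for larger $m$. The exponent thus falls from $K^2$ to $2K-1$ and then saturates. More generally, we find the sharp exponent for clustered spike trains at every density below the identifiability limit. The recovery guarantee needs no grid, and its constant is independent of the number of spikes and of their dynamic range.**

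***Index Terms*—Compressed sensing, log-sum minimization, Rayleigh regularity, super-resolution.**

## I. Introduction

In compressed sensing, a sparse vector $x$ is to be found from $m\ll n$ linear measurements $Ax$. The reweighted $\ell_1$ algorithm [1] approaches this task through the program

$$\min_z\ L(z)\triangleq\sum_j\log\Big(1+\frac{|z_j|}{\epsilon}\Big)\quad\text{s.t.}\quad Az=Ax. \tag{1}$$

Shen, Fang and Li [2] proved that $x$ is the global minimizer of (1) if the restricted isometry constant satisfies $\delta_{3K}<1$ and $x_{\min}/\epsilon$ exceeds a threshold of order $n^2/(K(1-\delta_{3K}))$. Here $K$ is the number of nonzero entries and $x_{\min}$ is their smallest magnitude. A notable feature of this result is that $A$ may be arbitrarily ill-conditioned, at the price of a small $\epsilon$.

A basic example of such a matrix is the low-pass Fourier matrix

$$A_{kj}=e^{2\pi ikj/n},\qquad 0\le k<m,\quad 0\le j<n. \tag{2}$$

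For these measurements, $\ell_1$-minimization is exact when the spikes are well separated [3], [4], or when they are positive [5]. It can fail for two nearby spikes of opposite sign. It is therefore natural to ask how much resolution a given value of $x_{\min}/\epsilon$ provides.

Logarithmic penalties have been used to improve resolution in [6] and [7]. The analysis in [6] replaces the penalty by the $\ell_0$-norm, and that in [7] treats the limits $\epsilon\to0$ and $\epsilon\to\infty$ of a log-det variant. Sufficient conditions for related concave penalties are given in [8], and the effect of $\epsilon$ for random matrices is studied by statistical physics methods in [9]. A separate line of work [10]–[12] bounds the noise amplification of the best possible super-resolution method, but does not concern the minimizers of (1).

To our knowledge, the critical size of $x_{\min}/\epsilon$ for (2) has not been determined. We find its order of growth, and do the same for signals with arbitrarily many clusters of spikes.

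## II. Sharp Condition for Exact Reconstruction

Put $M\triangleq m+1$ and $R\triangleq M/(2\pi)$. Let $\mathbb T=\{u\in\mathbb C:|u|=R\}$, a circle of circumference $M$, so that a unit arc is about one Nyquist interval. A *signal* is a finitely supported function $z:\mathbb T\to\mathbb C$. Its measurements are

$$(Az)_k=\sum_u z_u(u/R)^k,\qquad 0\le k<m,$$

and $L(z)$ is defined as in (1). The matrix (2) corresponds to *grid signals*, which are supported on the points $Re^{2\pi ij/n}$.

Let $\ell\ge1$ be an integer, $0<w\le M$ and $0<\tau\le1$. In the spirit of [5], [10], a nonzero signal is called *$(\ell,w,\tau)$-regular* if every half-open arc of length $w$ contains at most $\ell$ of its spikes, and distinct spikes are at arc distance at least $\tau$. Define

$$\kappa(s)\triangleq\max_{p\in\mathbb Z}(p-1)(s-p),\qquad
\theta(\ell,w)\triangleq\begin{cases}\dfrac{\kappa(w)}{w-2\ell},&2\ell<w\le4\ell,\\[2mm] 2\ell-1,&w>4\ell.\end{cases} \tag{3}$$

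The maximum is attained at $p=\lceil s/2\rceil$. Hence $\kappa$ is convex, is affine between consecutive integers, and vanishes at $0$. Also $\theta\ge2\ell-1$, with equality when $w\ge4\ell-2$. The main results are the following.

**Theorem 1:** For $w>2\ell$ there is a constant $C$, depending only on $\ell$ and $w$, with the following property. If $x$ is $(\ell,w,\tau)$-regular and

$$\frac{x_{\min}}{\epsilon}\ge C\,\tau^{-\theta(\ell,w)}, \tag{4}$$

then $L(z)>L(x)$ for every signal $z\ne x$ with $Az=Ax$.

**Theorem 2:** Let $\ell\ge2$, $m\ge2\ell$ and $\tau=M/n$. In each case below there are grid signals $x,z$ with $Az=Ax$ and $L(z)<L(x)$.

(i) If $n\ge26M$, then $x$ can be taken $\ell$-sparse with $x_{\min}/\epsilon\ge\frac12(4\pi\tau)^{-(2\ell-1)}$.

(ii) Suppose $w=M/J\in(2\ell,4\ell-2]$ for an integer $J$. For all large $n$ divisible by $J$, the signal $x$ can be taken $(\ell,w,\tau)$-regular with $x_{\min}/\epsilon\ge c\,\tau^{-\theta(\ell,w)}$, where $c>0$ is independent of $n$.

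Let $\alpha^*(m,n,K)$ be the infimum of those $\alpha$ for which every nonzero $K$-sparse $x\in\mathbb C^n$ with $x_{\min}/\epsilon\ge\alpha$ is the unique minimizer of (1) for the matrix (2).

**Corollary 1:** For $K\ge2$, $m\ge2K$ and $n\ge C_Km$, we have, up to factors depending only on $K$,

$$\alpha^*(m,n,K)\asymp\Big(\frac nm\Big)^{\theta},\qquad
\theta=\begin{cases}\dfrac{\lfloor m^2/4\rfloor}{m+1-2K},&m\le4K-3,\\[2mm]2K-1,&m\ge4K-3.\end{cases} \tag{5}$$

*Proof:* For the upper bound, use Theorem 1 with $\ell=K$ and $w=\min\{M,4K\}$, noting that $\kappa(M)=\lfloor m^2/4\rfloor$. For the lower bound, use Theorem 2(ii) with $J=1$ for the finitely many $m\le4K-3$, and Theorem 2(i) otherwise. ■

*Remark 1:* Applied to (2) or its real form, the condition of [2] requires $m\ge3K$. Testing the restricted isometry property on a finite difference of order $3K-1$ gives $1-\delta_{3K}\le C_K(m/n)^{6K-2}$. That condition therefore asks for $x_{\min}/\epsilon$ of order at least $n^2(n/m)^{6K-2}$. By (5), the true exponent at $m=3K$ is about $9K/4$. From $m=4K-3$ on it equals $2K-1$, which is also the minimax noise amplification exponent found in [11]. Below that point it is strictly larger, and it reaches $K^2$ at $m=2K$.

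*Remark 2:* For $\ell\ge2$, the exponent in (4) cannot be lowered for any $w>2\ell$. This follows from Theorem 2, since $\theta$ is continuous in $w$ and the regular classes shrink as $w$ grows. The hypothesis $w>2\ell$ is also sharp. If $2\ell$ divides $M$, the signal $h_u=u$ on $M$ equally spaced points has $Ah=0$. Its alternate points yield two distinct $(\ell,2\ell,1)$-regular signals with the same measurements. For $\ell=1$, Theorem 1 shows that a constant value of $x_{\min}/\epsilon$ suffices at every separation $w>2$. In comparison, the $\ell_1$ guarantee of [4] requires a separation of about $2.52$.

*Remark 3:* As in [2], the results describe the global minimizer. They do not assert that a reweighted algorithm finds it. Noiseless recovery from $2K$ samples is also possible by Prony's method, and the question here is when the log-sum objective selects the right signal. We have not optimized the constants.

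## III. Proof of Theorem 1

By scaling, let $\epsilon=1$. By decreasing $w$ if necessary, assume $w\le4\ell$. Here and in the appendices, $C$, $c>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\ell$ and $w$. Let $T$ be the support of $x$. Averaging over arcs of length $w$ gives $|T|\le\ell M/w<M/2$.

Fix $z$ with $Az=Ax$, and put $h\triangleq z-x$. Then

$$\sum_uh_uf(u)=0\quad\text{for every polynomial } f \text{ of degree at most } M-2. \tag{6}$$

Let $\rho\triangleq\tau/100$. The arcs $\Gamma_t\triangleq\{u\in\mathbb T:|u-t|\le\rho\}$, $t\in T$, are disjoint. We divide $T$ into *found* and *lost* spikes:

$$T_1\triangleq\Big\{t\in T:\sum_{u\in\Gamma_t}|z_u|\ge|x_t|/2\Big\},\qquad T_2\triangleq T\setminus T_1.$$

For $t\in T_1$, let $s_t$ maximize $|z_u|$ over $\Gamma_t$, and put $\mu_t\triangleq z_{s_t}-x_t$. For $t\in T_2$, put $s_t\triangleq t$.

Let $r$ be $z$ with the entries at $s_t$, $t\in T_1$, deleted, and set $a\triangleq r-x_{T_2}$. Writing $\mathbf e_u$ for a unit spike at $u$, we have

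$$h=a+\sum_{t\in T_1}(z_{s_t}\mathbf e_{s_t}-x_t\mathbf e_t). \tag{7}$$

Since $L$ is subadditive,

$$L(z)-L(x)\ge L(a)-2L(x_{T_2})-\sum_{t\in T_1}G_t,\qquad G_t\triangleq\log\frac{1+|x_t|}{1+|z_{s_t}|}. \tag{8}$$

The following lemmas control the lost and the found spikes, respectively.

**Lemma 1:** For each $B\ge1$ there is $C_B$, depending only on $B,\ell,w$, such that $x_{\min}\ge C_B\tau^{-\theta}$ implies $L(a/B)\ge2L(x_{T_2})$.

*Proof:* See Appendix II. ■

**Lemma 2:** There is $C_1=C_1(\ell,w)$ such that, for all $B>0$,

$$\sum_{t\in T_1}\min\Big\{1,\frac{\tau^{2\ell-1}|\mu_t|}{B}\Big\}\le C_1\sum_u\min\Big\{1,\frac{|a_u|}{B}\Big\}.$$

*Proof:* See Appendix III. ■

For $t\in T_1$, let $\sigma_t\triangleq\sum_{u\in\Gamma_t}\min\{1,|a_u|\}$. We claim that

$$G_t\le5\min\{1,|\mu_t|/x_{\min}\}+\sigma_t/4. \tag{9}$$

If $|\mu_t|\le x_{\min}/2$, then $|z_{s_t}|\ge x_{\min}/2$, so $G_t\le2|\mu_t|/x_{\min}$. Otherwise the first term on the right of (9) is at least $5/2$. On $\Gamma_t$ we have $|a_u|\le(1+|z_{s_t}|)\min\{1,|a_u|\}$, so the definition of $T_1$ gives

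$$1+|x_t|\le3(1+|z_{s_t}|)(1+\sigma_t).$$

Thus $G_t\le\log12+\sigma_t/4$, and $\log12<5/2$ proves (9).

Next, let $\psi(s)\triangleq\log(1+s)-\log(1+s/B)$ with $B\ge5$. This function is increasing and concave, with $\psi(0)=0$, $\psi(1)\ge1/2$ and $\psi(B)\ge\log(B/2)$. Hence

$$\psi(s)\ge\tfrac14\min\{1,s\}+\tfrac12\log(B/2)\min\{1,s/B\}. \tag{10}$$

Fix $B\ge5$ with $\frac12\log(B/2)\ge5C_1+1$, and take $C=\max\{B,C_B\}$ in (4). Then $x_{\min}\ge B\tau^{1-2\ell}$, and

$$L(z)-L(x)\overset{(a)}{\ge}\sum_u\psi(|a_u|)-\sum_{t\in T_1}G_t\overset{(b)}{\ge}\sum_u\min\{1,|a_u|/B\},$$

where (a) uses (8) and Lemma 1, and (b) uses (9), (10) and Lemma 2.

The last sum is positive unless $a=0$. In that case (7) shows that $h$ has at most $2|T|\le m$ spikes. Polynomial interpolation and (6) then force $h=0$. This proves Theorem 1.

## IV. Proof of Theorem 2

Again let $\epsilon=1$.

For (i), index the grid cyclically, so that convolving signals multiplies their measurements. Let $\nabla=(1,-1,0,\dots,0)$. By Bernstein's inequality, a polynomial of degree less than $m$ that is bounded by $1$ on the grid is bounded by $2$ on $\mathbb T$. Its values at adjacent grid points then differ by at most $4\pi\tau$. By $\ell_1$–$\ell_\infty$ duality, $\nabla$ has the same measurements as a grid signal of $\ell_1$-norm at most $4\pi\tau$.

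Take convolution powers. The vector $b=\nabla^{*(2\ell-1)}$, whose $2\ell$ nonzero entries are $\pm\binom{2\ell-1}{j}$, satisfies $Ab=Ar$ for some $r$ with $\|r\|_1\le(4\pi\tau)^{2\ell-1}$. Write $b=b'+b''$, where $b'$ keeps the $\ell$ entries of largest magnitude. Set

$$\beta=\tfrac12(4\pi\tau)^{1-2\ell}\ge1,\qquad x=\beta b',\qquad z=\beta(r-b'').$$

Then $Az=Ax$ and $x_{\min}\ge\beta$. The largest magnitude in $b'$ is at least $3$, and the smallest in $b''$ is $1$. Therefore

$$L(x)-L(z)\ge\log\frac{1+3\beta}{1+\beta}-\beta\|r\|_1\ge\log2-\tfrac12>0.$$

For (ii), let $p=\lceil w/2\rceil$, so that $\ell<p<2\ell$. Take $J$ runs of $p$ consecutive grid points, starting at the arc positions $0,w,\dots,(J-1)w$. Add $M-Jp$ grid points that stay at distances bounded below from each other and from the runs as $n\to\infty$. On these $M$ points, put

$$h_u=\prod_{v\ne u}(u-v)^{-1}.$$

These are the weights of a divided difference of order $M-1$, so $Ah=0$. With constants independent of $n$, we have $|h_u|\asymp\tau^{1-p}$ on the runs and $|h_u|\asymp1$ at the other points.

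Let $\alpha=c_0\tau^{-\theta}$ and $\beta=\alpha\tau^{p-1}$. Since $\theta=(p-1)(w-p)/(w-2\ell)>p-1$, we have $\beta\ge1$ for large $n$. Let $x$ be the restriction of $\beta h$ to the first $\ell$ points of each run, and let $z=x-\beta h$. Then $x$ is $(\ell,w,\tau)$-regular, $x_{\min}\asymp\alpha$, and

$$\begin{aligned}L(z)-L(x)&=J(p-2\ell)\log\alpha+J(w-p)\log\beta+O(1)\\&=J(w-2\ell)\log c_0+O(1).\end{aligned}$$

The error term is bounded independently of $n$ and $c_0$. A sufficiently small $c_0$ makes the difference negative, which proves Theorem 2.

## V. Conclusions

For low-pass Fourier measurements and clusters of up to $\ell\ge2$ spikes, the resolution of log-sum minimization scales as $(\epsilon/x_{\min})^{1/\theta}$, with $\theta$ given by (3). The exponent is $2\ell-1$ at low spike density. It grows once the density exceeds $\ell/(4\ell-2)$, and diverges at the identifiability limit $1/2$.

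## Appendix I: An Auxiliary Polynomial

Put $\gamma\triangleq w/\ell\in(2,4]$ and $\eta\triangleq\frac12-\frac1\gamma\in(0,\frac14]$. Note that $M\ge3$, and that Euclidean distance on $\mathbb T$ is at least $2/\pi$ times arc distance. We use the splitting $\log|u-v|=g(u,v)+\log d(u,v)$, where

$$g(u,v)\triangleq\tfrac12\log(1+|u-v|^2),\qquad d(u,v)\triangleq\frac{|u-v|}{\sqrt{1+|u-v|^2}}.$$

The function $d$ is a metric bounded by $1$. The second derivatives of $g$ are $O((1+|u-v|^2)^{-1})$. The same bound holds for $|\log d(u,v)|$ when $|u-v|\ge1/2$. If a multiset $Y$ lies within distance $1$ of $\mathbb T$ and has $O(1)$ points in each unit disc, then

$$\sum_{v\in Y}(1+|u-v|^2)^{-1}=O(1)\quad\text{for all }u\in\mathbb C. \tag{11}$$

List the arc positions of $T$ as an increasing periodic sequence $(t_i)_{i\in\mathbb Z}$. Regularity gives $t_{i+\ell}-t_i\ge\gamma\ell$. Cutting at every gap of length at least $\gamma$ therefore divides $T$ into *clusters* $S$ with $|S|\le\ell$. Different clusters are at Euclidean distance more than $4/\pi$.

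Define $b_i\triangleq\sup_{j\le i}\{t_j+\gamma(i-j)\}$. Then

$$t_i\le b_i\le t_i+w,\qquad b_{i+1}=\max\{b_i+\gamma,t_{i+1}\},\qquad b_{i+|T|}=b_i+M.$$

Thus the arcs $E_{t_i}\triangleq[b_i,b_i+\gamma)$ are disjoint on $\mathbb T$. For each cluster $S$, they join into one arc $E_S$ of length $\gamma|S|$.

The next lemma adapts the classical idea of perturbing the zeros of a sine function by displacements that balance on average; compare [13].

**Lemma 3:** Let $D$ be an integer with $(1-\eta)M\le D\le M$, and fix $D$ equally spaced *nodes* on $\mathbb T$. There is a polynomial $W$ of degree $D$ whose zeros, with multiplicity, are paired with the nodes at distance $O(1)$, and which has these properties.

1. For each $t\in T$, two nodes of $E_t$ are paired with zeros at $t$ and $s_t$.
2. All other zeros, called *spare*, have modulus $R+1$. Every point of $\mathbb T$ is within $O(1)$ of a spare zero.
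3. For $\big||u|-R\big|\le1/4$,

$$|W(u)|\asymp\prod_{t\in T}d(u,t)\,d(u,s_t). \tag{12}$$

*Proof:* The node spacing is at most $1/(1-\eta)<\gamma/2$, so we can reserve two nodes in each $E_t$. On the periodically extended line, $k$ consecutive reserved nodes meet at least $k/2$ of these disjoint arcs. Hence $\gamma k/2\le k/(1-\eta)+2\gamma$, which gives $k=O(1)$. The nodes therefore split into blocks of bounded size, each consisting of a possibly empty run of reserved nodes followed by one spare node.

Project all nodes radially onto $|v|=R+1$. The resulting points are the zeros of a polynomial $u^D-v_0^D$. For $u$ as in (12), we have $|u/v_0|^D\le e^{-9/8}$ and $|v_0|^D\asymp R^D$. By (11),

$$\sum_vg(u,v)=D\log R+O(1). \tag{13}$$

We now move the points in two stages, each of which preserves (13).

First, slide the reserved points along $|v|=R+1$, by distances $O(1)$, to the arguments of their targets $t,s_t$. Slide the spare point of each block so that the signed displacements in that block sum to zero. Since $|u-v|=O(R)$, the second derivative of $g(u,\cdot)$ along this circle is $O((1+|u-v|^2)^{-1})$. The first-order terms cancel within each block, so (11) bounds the total change by $O(1)$.

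Second, move the reserved points radially onto $\mathbb T$. The radial derivative of $g(u,\cdot)$ is

$$\frac{|v|^2-|u|^2+|u-v|^2}{2|v|(1+|u-v|^2)}=O\Big(\frac1{1+|u-v|^2}+\frac1M\Big),$$

so the total change is again $O(1)$.

Let $W(u)=R^{-D}\prod_v(u-v)$, taken over the final points. By (11), the factors $d(u,v)$ of the spare zeros have product $\asymp1$. Hence (13) yields (12). ■

## Appendix II: Proof of Lemma 1

We may assume $T_2\ne\emptyset$. In this appendix, $S$ ranges over the clusters that contain a lost spike. Let $X_S$ be the largest magnitude of a lost spike in $S$, and let $k_S\triangleq|S\cap T_1|$. Define the Cauchy transform

$$F(\lambda)\triangleq\sum_u\frac{h_u}{u-\lambda}.$$

We show that $F$ is large near each $S$, and then bound a product of values of $F$ in terms of $L(a/B)$.

*Step 1: A point where $F$ is large.* Let $y\in S\cap T_2$ have $|x_y|=X_S$. Let $y_\pm$ be the endpoints of $\Gamma_y$, and put

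$$\phi(u)=\frac{(u-y_+)(u-y_-)}{(y-y_+)(y-y_-)}.$$

Then $\phi(y)=1$ and $|\phi|\le1$ on $\Gamma_y$. On the circle $|\lambda-y|=\rho$, direct calculation gives

$$|\phi(\lambda)|=\frac{\big||\lambda|^2-R^2\big|}{R\rho}\le\frac{3\operatorname{dist}(\lambda,\mathbb T)}{\rho}.$$

Let $k=4\ell^2+1$. The function $F\phi^k$ has no pole on this circle. Since $y$ is lost, the residue theorem gives

$$\Big|\frac1{2\pi i}\oint F\phi^k\,d\lambda\Big|=\Big|\sum_{u\in\Gamma_y}h_u\phi(u)^k\Big|>X_S/2.$$

Consequently some point $\lambda_S$ of the circle, at distance $\delta_S\in(0,\rho]$ from $\mathbb T$, satisfies

$$\delta_S|F(\lambda_S)|\ge cX_S(\rho/\delta_S)^{4\ell^2}. \tag{14}$$

*Step 2: A determinant identity.* Apply Lemma 3 with $D=M$ and nodes at the arc positions $\xi+\mathbb Z$, where $\xi\in[0,1)$. Let $n_S\le4\ell$ be the number of nodes in $E_S$. Of the zeros paired with them, leave aside the $2k_S$ that belong to found spikes. This leaves $N_S\triangleq n_S-2k_S\ge2$ zeros.

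List these remaining zeros, over all $S$, as $\omega_1,\dots,\omega_P$, where $P=\sum_SN_S$. Put $\lambda_i=\lambda_S$ when $\omega_i$ comes from $S$, and define

$$W_1(u)\triangleq\frac{W(u)}{\prod_i(u-\omega_i)},\qquad\Pi(u)\triangleq\prod_i(u-\lambda_i).$$

Let $Z$ be the multiset of the points $t,s_t$ with $t\in T_1$. The polynomial $W_1$ has degree $M-P$ and vanishes on $Z$. By (11) and (12),

$$|W_1(u)|\asymp e^{-\sum_ig(u,\omega_i)}\prod_{v\in Z}d(u,v),\qquad\big||u|-R\big|\le1/4. \tag{15}$$

Write $V(I)$ for the Vandermonde determinant of a finite set $I$. We claim the following variant of Heine's formula for moment determinants:

$$\prod_{i=1}^PW_1(\lambda_i)F(\lambda_i)=\pm\sum_{I\subset\mathbb T,\ |I|=P}V(I)^2\prod_{u\in I}\frac{a_uW_1(u)}{\Pi(u)}. \tag{16}$$

By continuity, with $W_1$ fixed, it suffices to treat distinct $\lambda_i\notin\mathbb T$. Put $\Pi_i(u)=\Pi(u)/(u-\lambda_i)$ and

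$$H_{ij}=\sum_uh_u\frac{W_1(u)}{\Pi(u)}\,\Pi_i(u)\Pi_j(u).$$

For $i\ne j$, the function multiplying $h_u$ is a polynomial of degree $M-2$, so $H_{ij}=0$ by (6). For $i=j$, it equals $W_1(\lambda_i)\Pi_i(\lambda_i)/(u-\lambda_i)$ plus a polynomial of degree $M-2$. Hence

$$\det H=\pm V(\{\lambda_i\})^2\prod_iW_1(\lambda_i)F(\lambda_i).$$

On the other hand, $h_uW_1(u)=a_uW_1(u)$ by (7), and $\det(\Pi_i(u))_{i,\,u\in I}=\pm V(\{\lambda_i\})V(I)$. Expanding $\det H$ by the Cauchy–Binet formula gives (16).

*Step 3: A uniform bound on the coefficients.* For $I\subset\mathbb T$ with $|I|=P$, put

$$\mathcal E(I)\triangleq|V(I)|^2\prod_{u\in I}\frac{|W_1(u)|}{|\Pi(u)|}\prod_i\frac1{|W_1(\lambda_i)|}.$$

We prove that

$$\mathcal E(I)\le C^P\prod_S\delta_S^{-N_S-\kappa(n_S)}. \tag{17}$$

Regard $I$, $\Lambda=(\lambda_i)$ and $\Omega=(\omega_i)$ as counting measures, and extend $g$ bilinearly to signed measures. By (15),

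$$\mathcal E(I)\le C^Pe^{g(I-\Lambda,\,I-\Omega)}\,\mathcal D,$$

where

$$\mathcal D\triangleq\frac{\prod_{u\ne u'\in I}d(u,u')\ \prod_{u\in I,\,v\in Z}d(u,v)}{\prod_{u\in I,\,i}d(u,\lambda_i)\ \prod_{v\in Z,\,i}d(v,\lambda_i)}$$

and the first product is over ordered pairs.

We treat the exponential by Onsager's positivity argument for smoothed charges [14]. Gaussian kernels are positive definite, and

$$\log(1+s)=\int_0^\infty(1-e^{-\sigma s})e^{-\sigma}\frac{d\sigma}{\sigma}.$$

Hence $g(\nu,\nu)\le0$ for every real, finitely supported $\nu$ of total mass zero. Taking $\nu=I-(\Lambda+\Omega)/2$, we obtain

$$g(I-\Lambda,I-\Omega)=g(\nu,\nu)-\tfrac14g(\Lambda-\Omega,\Lambda-\Omega)\le\sum_{i,j}\frac{C}{1+|\lambda_i-\lambda_j|^2}\le CP.$$

The first inequality holds because each $(i,j)$ term of $g(\Lambda-\Omega,\Lambda-\Omega)$ is a mixed second difference of $g$, with steps $|\lambda_i-\omega_i|=O(1)$. The second follows from (11).

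It remains to bound $\mathcal D$. The sets $I_S\triangleq\{u\in I:|u-\lambda_S|<1/2\}$ are disjoint. Let $Z_S$ consist of the $2k_S$ elements of $Z$ coming from $S$. By (11), the denominator factors joining some $\lambda_S$ to a point of $I\setminus I_S$ or $Z\setminus Z_S$ contribute at most $C^P$ in total. Numerator factors are at most $1$ and may be dropped. Thus $\mathcal D\le C^P\prod_S\mathcal D_S$, where $\mathcal D_S$ is the expression $\mathcal D$ formed from $I_S$, $Z_S$ and $N_S$ copies of $\lambda_S$.

Fix $S$. Write $N=N_S$ and $d_u=d(u,\lambda_S)$. For $u,v\in\mathbb T$,

$$\delta_S/2\le d_u\le1,\qquad d(u,v)\le2\max\{d_u,d_v\}. \tag{18}$$

If $|I_S|>N$, the factors involving the point with the largest $d_u$ have product at most $(2d_u)^Nd_u^{-N}=2^N$. We remove such points one at a time. Over all clusters this costs at most $C^P$, so we may assume $|I_S|\le N$.

Let $p(s)\le N$ and $q(s)\le2k_S$ count the elements $u$ of $I_S$ and of $Z_S$, respectively, with $d_u\le s$. Apply (18) to the numerator, and write each logarithm as an integral against $ds/s$. This gives

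$$\log\mathcal D_S\le O(1)+\int_{\delta_S/2}^1\big[Np+Nq-p(p-1)-pq\big]\frac{ds}{s}.$$

The bracket equals

$$N+(N-p)(p+q-1)\le N+(N-p)(p+2k_S-1)\le N+\kappa(n_S),$$

where the last step uses the integer $p+2k_S$ in (3). This proves (17).

*Step 4: Conclusion.* Expanding $\prod_u(1+|a_u|/B)$ shows that

$$\sum_{|I|=P}\prod_{u\in I}|a_u|\le B^Pe^{L(a/B)}.$$

Together with (16) and (17), this yields

$$\prod_S\big(\delta_S|F(\lambda_S)|\big)^{N_S}\delta_S^{\kappa(n_S)}\le(CB)^Pe^{L(a/B)}.$$

Insert (14), and use $\kappa(n_S)\le4\ell^2$, $\delta_S\le\rho$ and $N_S\le4\ell$. We get

$$L(a/B)\ge\sum_S\big[N_S\log X_S+\kappa(n_S)\log\tau-C(1+\log B)\big]. \tag{19}$$

Now average over $\xi\in[0,1)$. The integer $n_S$ is the floor or the ceiling of $\gamma|S|$, and has mean $\gamma|S|$. The mean of $N_S$ is therefore $2|S\cap T_2|+(\gamma-2)|S|$. By the properties of $\kappa$ noted after (3), the mean of $\kappa(n_S)$ is

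$$\kappa(\gamma|S|)\le\frac{|S|}{\ell}\,\kappa(w)=(\gamma-2)|S|\,\theta.$$

When $x_{\min}\ge1$, the lost spikes of $S$ contribute at most $|S\cap T_2|\log(2X_S)$ to $L(x_{T_2})$. Hence (19) implies

$$L(a/B)-2L(x_{T_2})\ge\sum_S\big[(\gamma-2)|S|\log(\tau^\theta X_S)-C(1+\log B)\big].$$

Since $\gamma>2$ and $\tau^\theta X_S\ge C_B$, every term is nonnegative for a sufficiently large $C_B$. ■

## Appendix III: Proof of Lemma 2

Let $D'=\lfloor\eta M\rfloor+1$, and take $W$ from Lemma 3 with $D=M-D'+1$. Let $U\triangleq\{u:|a_u|>B\}$. We use the remaining $D'-1$ degrees to annihilate $U$.

Define $\mathbf k_u\triangleq(D')^{-1/2}\big((u/R)^j\big)_{0\le j<D'}$, which is a unit vector for $u\in\mathbb T$. We first show that

$$\sum_{t\in T}|\mathbf b^*\mathbf k_t|^2\le C\|\mathbf b\|_2^2\qquad\text{for all }\mathbf b\in\mathbb C^{D'}, \tag{20}$$

following Gallagher's proof of the large sieve [15]. The polynomial $f(u)=\mathbf b^*\mathbf k_u$ satisfies $\int_{\mathbb T}|f|^2\le\|\mathbf b\|_2^2/\eta$ and $\|f'\|_2\le2\|f\|_2$, with integrals taken in arc length. The value $|f(t)|^2$ is at most the integral of $|f|^2+2|ff'|$ over the unit arc centered at $t$. These arcs overlap at most $\ell$ times, and (20) follows.

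Let $Q$ be the orthogonal projection onto the span of $\{\mathbf k_u:u\in U\}$. Applying (20) to an orthonormal basis of this span gives $\sum_t\|Q\mathbf k_t\|_2^2\le C|U|$. Thus all but $O(|U|)$ points $t\in T_1$ satisfy $\|Q\mathbf k_t\|_2^2\le1/2$. Call these points *good*.

For a good $t$, the polynomial

$$q_t(u)\triangleq\mathbf k_t^*(\mathbf k_u-Q\mathbf k_u)$$

vanishes on $U$, is bounded by $1$ on $\mathbb T$, and has $q_t(t)\ge1/2$. Its degree is at most $M/4$. Bernstein's inequality therefore gives $|q_t'|\le2$, and hence $|q_t|\ge1/4$, on the disc $|u-t|\le2\rho$.

Choose a spare zero $v_t$ of $W$ within $O(1)$ of $t$, and put

$$Y_t(u)\triangleq\frac{W(u)\,q_t(u)}{(u-t)(u-s_t)(u-v_t)}.$$

This is a polynomial of degree at most $M-3$. By (12), $|Y_t(u)|\le C(1+|u-t|)^{-3}$ on $\mathbb T$.

On the disc $|u-t|\le2\rho$, the other spikes of the same cluster contribute at most $2\ell-2$ factors to (12), each at least $c\tau$. By (11), the other clusters contribute at least $c$. Therefore $|Y_t|\ge c\tau^{2\ell-2}$ on this disc.

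Let $l_t$ be the polynomial of degree at most one that interpolates $1/Y_t$ at $t$ and $s_t$, taken constant if $s_t=t$. Cauchy's estimate for the derivative of $1/Y_t$ gives $|l_t(u)|\le C\tau^{1-2\ell}(1+|u-t|)$.

The polynomial $f_t\triangleq l_tY_t$ has degree at most $M-2$. It equals $1$ at $t$ and $s_t$. It vanishes on $U$ and at $t',s_{t'}$ for every other $t'\in T$. On $\mathbb T$ it satisfies

$$|f_t(u)|\le\frac{C\tau^{1-2\ell}}{1+|u-t|^2}.$$

By (6) and (7), $\mu_t=-\sum_{u\notin U}a_uf_t(u)$. Summing over good $t$ and using (11), we obtain

$$\sum_{t\text{ good}}\frac{\tau^{2\ell-1}|\mu_t|}{B}\le C\sum_{u\notin U}\frac{|a_u|}{B}.$$

The other points of $T_1$ contribute $O(|U|)$ to the left side of Lemma 2. Since $\sum_u\min\{1,|a_u|/B\}=|U|+\sum_{u\notin U}|a_u|/B$, the lemma follows. ■
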